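# A monotone projection algorithm with local equilibrium subproblems for mappings of asymptotically quasi-ϕ-nonexpansive type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study common solutions of an arbitrary family of monotone equilibrium problems and fixed point problems of closed mappings. The space is reflexive, strictly convex and smooth, and both it and its dual have the Kadec–Klee property. If a common solution exists, our projection algorithm converges strongly to the generalized projection of the starting point onto the solution set. The mappings need only satisfy a pointwise asymptotic quasi-ϕ-nonexpansiveness condition. No error sequence or asymptotic regularity is assumed, but each step uses whole orbits. Finite orbits suffice for mappings in the intermediate sense with known error sequences. The equilibrium subproblems may be solved on the current shrinking set alone, provided that the cuts have a positive slack and are either suitably coupled or combined with sufficiently large resolvent parameters. We also show that a theorem of Zhang and Cho, which uses such subproblems without these precautions, is true for one index and false for two.

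**Keywords:** Asymptotically quasi-ϕ-nonexpansive type, equilibrium problem, generalized projection, shrinking projection method.

**2020 MSC:** 47J25, 47H09, 90C33.

## 1. Introduction and Preliminaries

In what follows, $E$ is a real reflexive, strictly convex and smooth Banach space. Both $E$ and $E^*$ have the Kadec–Klee property (KKP): a weakly convergent sequence whose norms tend to the norm of its limit converges strongly. The set $C\subset E$ is nonempty, closed and convex, and $\Lambda$ is a nonempty index set.

Let $G:C\times C\to\mathbb R$, and let $K\subset C$ be nonempty, closed and convex. The equilibrium problem [3] on $K$ asks for a point of
$$Sol(G,K)=\{x\in K: G(x,y)\ge 0\ \ \forall y\in K\}.$$
We write $Sol(G)=Sol(G,C)$. All bifunctions below satisfy the usual conditions, for $x,y,z\in C$:

- (R-1) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (R-2) $G(x,y)+G(y,x)\le0$;
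- (R-3) $G(x,\cdot)$ is convex and lower semicontinuous;
- (R-4) $G(x,x)=0$.

We say that $G$ has the *cut property* if $x\in C$, $p\in Sol(G)$ and $G(x,p)\ge0$ together imply $x\in Sol(G)$. This consequence of paramonotonicity is familiar from cutting plane methods [5, 10]. It holds for convex minimization problems but can fail for skew linear operators.

Let $J$ be the normalized duality mapping, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Then
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2, \tag{1.1}$$
and
$$\phi(z,u)-\phi(z,v)=\|u\|^2-\|v\|^2-2\langle z,Ju-Jv\rangle \tag{1.2}$$
is an affine function of $z$. Alber's generalized projection $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on $K$; see [1].

A mapping $T:C\to C$ is *closed* if its graph is norm closed. It is *uniformly asymptotically regular* if $T^{k+1}x-T^kx\to0$ uniformly on bounded subsets of $C$. Suppose that its fixed point set $Fix(T)$ is nonempty. Following Qin and Wang [16], $T$ is *asymptotically quasi-ϕ-nonexpansive in the intermediate sense* if
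$$\xi_k(T):=\max\Big\{0,\sup_{p\in Fix(T),\,x\in C}\big(\phi(p,T^kx)-\phi(p,x)\big)\Big\}\to0 .$$
We say that $T$ is of *asymptotically quasi-ϕ-nonexpansive type* if
$$\limsup_{k\to\infty}\phi(p,T^kx)\le\phi(p,x)\qquad\forall p\in Fix(T),\ \forall x\in C. \tag{1.3}$$
The name follows Kirk's mappings of asymptotically nonexpansive type [13].

**Remark 1.1.** Condition (1.3) involves no uniformity in $x$ or $p$. It holds for mappings in the intermediate sense. It also holds for total quasi-ϕ-asymptotically nonexpansive mappings [6, 14], which satisfy
$$\phi(p,T^kx)\le\phi(p,x)+\nu_k\psi(\phi(p,x))+\mu_k$$
for a gauge $\psi$ and null sequences $\{\nu_k\}$, $\{\mu_k\}$.

**Example 1.2.** These inclusions are strict even for linear operators. Let $X$ be a Hilbert space with orthonormal basis $\{b_{m,j}:m\ge1,\ 0\le j\le m\}$. Define
$$Lb_{m,0}=2b_{m,1},\qquad Lb_{m,j}=b_{m,j+1}\ \ (1\le j<m),\qquad Lb_{m,m}=0 .$$
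Then $\|L^k\|\le2$ and $L^kx\to0$ for every $x$. Hence $T(s,t,x)=(s,-t,Lx)$ satisfies (1.3) on $\mathbb R^2\oplus X$, with $Fix(T)=\mathbb R\times\{0\}\times\{0\}$. Since $\|L^kb_{k,0}\|=2$ for every $k$, the mapping belongs to neither class in Remark 1.1. It is not asymptotically regular either.

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [17]; see also [2, 12]. It was applied to mappings in the intermediate sense in [16]. Versions with equilibrium problems were given for asymptotically quasi-ϕ-nonexpansive mappings in [15], for the intermediate sense in [8, 11], and for the total class in [6, 14]. In all theorems of this kind known to us, the asymptotic inequality is controlled by given sequences, which enter the cuts.

Our starting point is Theorem 2.1 of Zhang and Cho [19]. It concerns closed, uniformly asymptotically regular mappings $T_i$ in the intermediate sense and bifunctions $G_i$, $i\in\Lambda$, such that
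$$F=\bigcap_{i\in\Lambda}\big(Fix(T_i)\cap Sol(G_i)\big)\ne\emptyset .$$
With the anchor denoted by $x_0$ and with $\inf_n r_{n,i}>0$, their iteration is
$$\begin{cases}
C_1=C,\quad x_n=\Pi_{C_n}x_0,\\
u_{n,i}\in C_n,\quad r_{n,i}G_i(u_{n,i},y)+\langle y-u_{n,i},Ju_{n,i}-JT_i^nx_n\rangle\ge0\quad\forall y\in C_n,\\
C_{n+1}=\{z\in C_n:\phi(z,u_{n,i})\le\phi(z,x_n)+\xi_n(T_i)\ \ \forall i\in\Lambda\}.
\end{cases}\tag{1.4}$$
The theorem asserts that $x_n\to\Pi_Fx_0$. Its subproblems are *local*: they are posed on $C_n$ and not on $C$. The argument in [19] yields the limiting inequality only for test points in $\bigcap_nC_n$, but uses it for all points of $C$. Example 2.4 shows that the conclusion can fail in $\mathbb R^2$.

Theorem 2.1 obtains this conclusion, still with local subproblems and an arbitrary index set, by changing the cuts. It also replaces the intermediate sense by (1.3) and removes both asymptotic regularity and the numbers $\xi_n(T_i)$, which depend on the unknown fixed point sets. Theorem 2.2 is a version with finite orbits. Theorem 2.3 shows that (1.4) itself converges when $\Lambda$ is a singleton.

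Several ingredients are classical. Upper limits along orbits come from Edelstein's asymptotic centers [7]. Weighted sums of cuts are the surrogate cuts of outer approximation methods [4]. Establishing convergence through the nested sets before identifying the limit follows [12]. The main new ingredient is Lemma 1.7, which shows that coupled cuts prevent the shrinking sets from concealing a violated equilibrium problem.

We need the following lemmas. The first three are standard.

**Lemma 1.3.** *Let $K\subset C$ be nonempty, closed and convex.*

1. *$Sol(G,K)=\{x\in K:G(y,x)\le0\ \forall y\in K\}$, and this set is closed and convex. If $x\in K\setminus Sol(G,K)$, there are points $y\in K$ arbitrarily close to $x$ with $G(y,x)>0$.*
2. *([3, 18]) For $r>0$ and $v\in E$, there is a unique $u=S^{G,K}_rv\in K$ such that*
$$rG(u,y)+\langle y-u,Ju-Jv\rangle\ge0\qquad\forall y\in K .$$
3. *This point satisfies*
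$$\phi(z,u)+\phi(u,v)\le\phi(z,v)+2rG(u,z)\qquad\forall z\in K. \tag{1.5}$$
*The last term is nonpositive if $z\in Sol(G,K)$.*

*Proof.* By (R-2), a solution $x$ satisfies $G(y,x)\le0$ for all $y\in K$. Conversely, suppose that this inequality holds for all $y\in K$ near $x$. Take any $y\in K$ and put $y_t=ty+(1-t)x$. For small $t>0$,
$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,x)\le tG(y_t,y).$$
Thus $G(x,y)\ge0$ by (R-1). Closedness and convexity follow from (R-3). Part 3 follows from part 2, (R-2) and the identity
$$\phi(z,v)=\phi(z,u)+\phi(u,v)+2\langle z-u,Ju-Jv\rangle.\qquad\square$$

**Lemma 1.4.** *We have $\phi(x,y_n)\to0$ if and only if $y_n\to x$, and then $Jy_n\to Jx$. Consequently, for $x\in E$, a bounded set $B$ and $\theta>0$, there is $\beta>0$ such that*
$$\phi(x,y)<\beta\ \Longrightarrow\ \|y-x\|\le\theta\ \text{ and }\ \sup_{z\in B}|\phi(z,y)-\phi(z,x)|\le\theta .$$

*Proof.* Let $\phi(x,y_n)\to0$. Then $\|y_n\|\to\|x\|$ and $\langle x,Jy_n\rangle\to\|x\|^2$. Every weak cluster point $f$ of $\{Jy_n\}$ satisfies $\|f\|\le\|x\|$ and $\langle x,f\rangle=\|x\|^2$, so $f=Jx$. The KKP of $E^*$ gives $Jy_n\to Jx$. Hence $\langle y_n,Jx\rangle\to\|x\|^2$. By strict convexity, $x$ is the only weak cluster point of $\{y_n\}$, and the KKP of $E$ gives $y_n\to x$.

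The converse follows from $\phi(x,y_n)=\|x\|^2-\|y_n\|^2-2\langle x-y_n,Jy_n\rangle$. The last assertion follows from the first and (1.2). □

**Lemma 1.5** (cf. [9]). *Let $\{C_n\}$ be a decreasing sequence of closed convex sets with nonempty intersection $D$. Then $\Pi_{C_n}x_0\to\Pi_Dx_0$.*

*Proof.* Put $x_n=\Pi_{C_n}x_0$ and $\bar x=\Pi_Dx_0$. Since $\phi(x_n,x_0)\le\phi(\bar x,x_0)$, the sequence is bounded. Each weak cluster point lies in $D$, and equals $\bar x$ by weak lower semicontinuity. Thus $x_n\rightharpoonup\bar x$ and $\phi(x_n,x_0)\to\phi(\bar x,x_0)$. It follows that $\|x_n\|\to\|\bar x\|$, and the KKP applies. □

**Lemma 1.6.** *Let $T$ satisfy (1.3), and let $p\in Fix(T)$. For each $x\in C$, the function*
$$g_x(z)=\limsup_{k\to\infty}\phi(z,T^kx)-\phi(z,x)$$
*is finite, convex and Lipschitz with constant $4(\|p\|+\|x\|)$. If $T$ is closed, then $Fix(T)$ is closed and convex.*

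*Proof.* By (1.1) and (1.3), $\limsup_k\|T^kx\|\le2\|p\|+\|x\|$. The first assertion now follows from (1.2).

If $z\in C$ and $g_z(z)\le0$, then $T^kz\to z$ by Lemma 1.4, so closedness gives $Tz=z$. Therefore
$$Fix(T)=\{z\in C:g_x(z)\le0\ \ \forall x\in C\}.\qquad\square$$

Our algorithms generate sets $C_n$ and points $u_{n,i}$. They use the following parameters:

- closed convex sets $K_n$ with $C_n\subset K_n\subset C$, on which the subproblems are solved;
- numbers $r_{n,i}$ with $\rho_i:=\inf_nr_{n,i}>0$;
- weights $w_{n,i}\ge0$ with $\sum_iw_{n,i}\le1$;
- slacks $\eta_n\ge0$ with $\eta_n\to0$.

We call the parameters *admissible* if at least one of the following rules holds.

**(S-1)** For each $n$, we have $\eta_n>0$ and $w_{n,j(n)}=1$ for an index $j(n)$ with $\gamma_{n,j(n)}\ge\frac12\sup_i\gamma_{n,i}$. Here
$$\gamma_{n,i}=\min\Big\{1,\ r_{n,i}\sup\{-G_i(u_{n,i},y):y\in C,\ \|y-u_{n,i}\|\le1\}\Big\}\in[0,1].$$

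**(S-2)** All $\eta_n$ are positive, and $\liminf_nw_{n,i}>0$ for every $i$.

**(S-3)** The sequence $\{\eta_n\}$ is positive and nonincreasing, and $\limsup_nr_{n,i}\eta_n>0$ for every $i$.

**(S-4)** Either $K_n=C$ for every $n$, or every $G_i$ has the cut property.

Rule (S-1) can be met for any $\Lambda$ and any $r_{n,i}$ as above. For countable $\Lambda$, fixed positive weights satisfy the weight condition in (S-2). Rule (S-3) holds for any $\Lambda$ with $r_{n,i}=n$ and $\eta_n=1/n$. All three rules permit $K_n=C_n$ with no further assumption on the bifunctions.

**Lemma 1.7.** *Let $p\in\bigcap_iSol(G_i)$ and $C_1=C$. With admissible parameters and points $v_{n,i}\in E$, let*
$$u_{n,i}=S^{G_i,K_n}_{r_{n,i}}v_{n,i},\qquad d_{n,i}=\phi(\cdot,u_{n,i})-\phi(\cdot,v_{n,i}),$$
$$h_n=f_n+\sum_iw_{n,i}d_{n,i},\qquad C_{n+1}=\{z\in C_n:h_n(z)\le\eta_n\}.$$
*Assume the following.*

*(a) Each $f_n:E\to\mathbb R$ is convex and Lipschitz, $f_n(p)\le0$, and $\limsup_n\sup_Bf_n\le0$ for every bounded set $B$.*

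*(b) For each $n$, the set $\{u_{n,i},v_{n,i}:i\in\Lambda\}$ is bounded. For some $\bar x\in D:=\bigcap_nC_n$, both $\phi(\bar x,u_{n,i})$ and $\phi(\bar x,v_{n,i})$ tend to zero uniformly in $i$.*

*Then $\bar x\in\bigcap_iSol(G_i)$. In (S-1) and (S-2), the requirement $\eta_n>0$ may be replaced by $h_n(p)<\eta_n$.*

*Proof.* By (1.5) and induction, $p\in C_n$, $d_{n,i}(p)\le0$ and $h_n(p)\le0$ for all $n$ and $i$. For $z\in C$ and $t\in[0,1]$, write $z^t=p+t(z-p)$. Since $G_i(u_{n,i},p)\le0$, inequality (1.5) and (R-3) give
$$d_{n,i}(z^t)\le2t\,r_{n,i}G_i(u_{n,i},z)\qquad\text{whenever }z^t\in K_n. \tag{1.6}$$
Put
$$B=\{z\in C:\|z-\bar x\|\le2+\|p-\bar x\|\},\qquad
\delta_n=\max\Big\{\sup_Bf_n,\ \sup_{i\in\Lambda,\,z\in B}|d_{n,i}(z)|\Big\}.$$
The set $B$ is convex and contains $p$. By (a), (b) and Lemma 1.4, the numbers $\delta_n$ are finite and tend to zero. Convexity gives
$$h_n(z^t)\le(1-t)h_n(p)+2t\delta_n\qquad(z\in B). \tag{1.7}$$

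Suppose that $\bar x\notin Sol(G_i)$ for some $i$. By Lemma 1.3, there is $y\in C$ with $\|y-\bar x\|<1$ and $G_i(y,\bar x)>0$. Since $u_{n,i}\to\bar x$, conditions (R-2) and (R-3) provide $c>0$ such that
$$G_i(u_{n,i},y)\le-G_i(y,u_{n,i})\le-c\qquad\text{for all large }n. \tag{1.8}$$

*Rules (S-1) and (S-2).* We first find $\kappa>0$, indices $j=j(n)$ and points $y_n\in B$ such that
$$2w_{n,j}r_{n,j}G_j(u_{n,j},y_n)\le-\kappa\qquad\text{for all large }n. \tag{1.9}$$
Under (S-2), take $j=i$ and $y_n=y$. Under (S-1), inequality (1.8) gives $\gamma_{n,i}\ge c':=\min\{1,\rho_ic\}$ for large $n$, so $\gamma_{n,j(n)}\ge c'/2$. Hence there is $y_n\in C$ with
$$\|y_n-u_{n,j}\|\le1,\qquad r_{n,j}G_j(u_{n,j},y_n)\le-c'/3 .$$
By (b) and Lemma 1.4, $y_n\in B$ for large $n$. This proves (1.9).

Choose $N$ so that (1.9) and $3\delta_n\le\kappa$ hold for $n\ge N$. Since $h_m(p)<\eta_m$ for the finitely many $m<N$, inequality (1.7) provides $t\in(0,1]$ with
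$$B^t:=\{z^t:z\in B\}\subset C_N .$$
We claim that no later cut removes a point of $B^t$. Suppose that $n\ge N$ and $B^t\subset C_n$. Then $y_n^t\in K_n$, so (1.6) and (1.9) give
$$w_{n,j}d_{n,j}(y_n^t)\le-\kappa t. \tag{1.10}$$
Let $z\in B$. Since $d_{n,j}$ is affine,
$$d_{n,j}(z^t)=d_{n,j}(y_n^t)+t\big(d_{n,j}(z)-d_{n,j}(y_n)\big)\le d_{n,j}(y_n^t)+2t\delta_n .$$
The convex functions $f_n$ and $d_{n,l}$, $l\ne j$, are nonpositive at $p$. They are therefore at most $t\delta_n$ at $z^t$. Summing with the weights gives
$$h_n(z^t)\le t(3\delta_n-\kappa)\le0 .$$
Thus $B^t\subset C_{n+1}$, which proves the claim.

It follows that (1.10) holds for all $n\ge N$ with the same $t$. As $y_n^t\in B$, we obtain $\kappa t\le\delta_n$ for all these $n$. This contradicts $\delta_n\to0$.

*Rule (S-3).* Put $M=\max\{\eta_1,2\sup_m\delta_m\}$ and $t_n=\eta_n/M$. For $m<n$, inequality (1.7) gives $h_m(y^{t_n})\le\eta_n\le\eta_m$. Hence $y^{t_n}\in C_n$. By (1.6) and (1.8),
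$$2c\,r_{n,i}\eta_n\le M\delta_n$$
for large $n$. This contradicts (S-3).

*Rule (S-4).* If $K_n=C$, then (1.6) with $t=1$ and (1.8) give $2c\rho_i\le\delta_n$ for large $n$, which is impossible.

Suppose instead that $G_i$ has the cut property. For $z\in D$, condition (R-2) and (1.6) give
$$G_i(z,u_{n,i})\le-G_i(u_{n,i},z)\le\frac{|d_{n,i}(z)|}{2\rho_i}\to0 .$$
So $G_i(z,\bar x)\le0$ for all $z\in D$, and $\bar x\in Sol(G_i,D)$ by Lemma 1.3. In particular, $G_i(\bar x,p)\ge0$. The cut property gives $\bar x\in Sol(G_i)$, again a contradiction. □

## 2. Main results

**Theorem 2.1.** *Let $E$ be a reflexive, strictly convex and smooth Banach space such that $E$ and $E^*$ have the KKP, and let $C\subset E$ be closed and convex. For each $i$ in a nonempty set $\Lambda$, let $G_i$ satisfy (R-1)–(R-4), and let $T_i:C\to C$ be a closed mapping of asymptotically quasi-ϕ-nonexpansive type. Suppose that $F=\bigcap_i(Fix(T_i)\cap Sol(G_i))$ is nonempty. For $x_0\in E$ and admissible parameters, define*
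$$\begin{cases}
C_1=C,\quad x_n=\Pi_{C_n}x_0,\quad u_{n,i}=S^{G_i,K_n}_{r_{n,i}}x_n,\\[2pt]
e_{n,i}(z)=\phi(z,u_{n,i})-\phi(z,x_n),\\[2pt]
g_{n,i}(z)=\limsup_{k\to\infty}\phi(z,T_i^kx_n)-\phi(z,x_n),\\[2pt]
C_{n+1}=\Big\{z\in C_n:\ \sup_i\max\{e_{n,i}(z),g_{n,i}(z)\}+\sum_iw_{n,i}e_{n,i}(z)\le\eta_n\Big\}.
\end{cases}\tag{2.1}$$
*Then the iteration is well defined, and $\{x_n\}$ converges strongly to $\Pi_Fx_0$.*

*Proof.* The set $F$ is closed and convex by Lemmas 1.3 and 1.6. Put $p=\Pi_Fx_0$ and $f_n=\sup_i\max\{e_{n,i},g_{n,i}\}$.

First, we show by induction that $C_n$ is closed and convex and contains $F$. If this holds for $n$, then $x_n$ and $u_{n,i}$ exist. By (1.5) and (1.3), all $e_{n,i}$ and $g_{n,i}$ are nonpositive on $F$. In particular, $\|u_{n,i}\|\le2\|p\|+\|x_n\|$.

By (1.2) and Lemma 1.6, these functions are convex and share the Lipschitz constant $4(\|p\|+\|x_n\|)$. Their values at $p$ lie in $[-\phi(p,x_n),0]$. Hence $f_n$ and $\sum_iw_{n,i}e_{n,i}$ are finite, convex, Lipschitz and nonpositive on $F$. This completes the induction. Lemma 1.5 now gives
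$$x_n\to\bar x:=\Pi_Dx_0,\qquad D=\bigcap_nC_n\supset F .$$

Next, we show that $\bar x$ is a common fixed point. Since $\bar x\in C_{n+1}$ and $e_{n,i}(\bar x)\ge-\phi(\bar x,x_n)$, we have $f_n(\bar x)\le\eta_n+\phi(\bar x,x_n)$. Thus, for every $i$,
$$\phi(\bar x,u_{n,i})\le\beta_n,\qquad\limsup_{k\to\infty}\phi(\bar x,T_i^kx_n)\le\beta_n, \tag{2.2}$$
where $\beta_n=\eta_n+2\phi(\bar x,x_n)\to0$.

Fix $i$, and choose $k_n$ such that $\phi(\bar x,T_i^kx_n)\le\beta_n+1/n$ for all $k\ge k_n$. By Lemma 1.4, both $y_n=T_i^{k_n}x_n$ and $T_iy_n$ converge to $\bar x$. Since $T_i$ is closed, $T_i\bar x=\bar x$.

We now apply Lemma 1.7 with $v_{n,i}=x_n$, so that $d_{n,i}=e_{n,i}$. Condition (b) follows from (2.2). Only the upper limit in (a) remains to be checked. Given a bounded set $B$ and $\theta>0$, take $\beta$ from Lemma 1.4 at the point $\bar x$. Once $\beta_n<\beta$, that lemma applies to $x_n$, to every $u_{n,i}$, and to all sufficiently late terms of every orbit $\{T_i^kx_n\}_k$. Hence $f_n\le2\theta$ on $B$. Lemma 1.7 gives $\bar x\in\bigcap_iSol(G_i)$.

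Finally, $\bar x$ belongs to $F$ and minimizes $\phi(\cdot,x_0)$ on the larger set $D$. Therefore $\bar x=\Pi_Fx_0$. □

Each step of (2.1) uses an entire orbit of each mapping. If error sequences are available, as they are in (1.4), two consecutive powers suffice.

**Theorem 2.2.** *In the setting of Theorem 2.1, suppose that each $T_i$ is asymptotically quasi-ϕ-nonexpansive in the intermediate sense. Let $0<\varepsilon_n\to0$. Choose integers $k_{n,i}\ge1$ such that $\xi_k(T_i)\le\varepsilon_n$ for $k=k_{n,i}$ and $k=k_{n,i}+1$. In (2.1), use instead*
$$v_{n,i}=T_i^{k_{n,i}}x_n,\qquad u_{n,i}=S^{G_i,K_n}_{r_{n,i}}v_{n,i},$$
$$e_{n,i}=\phi(\cdot,u_{n,i})-\phi(\cdot,x_n)-\varepsilon_n,\qquad
g_{n,i}=\phi(\cdot,T_iv_{n,i})-\phi(\cdot,x_n)-\varepsilon_n .$$
*For admissible parameters, $\{x_n\}$ converges strongly to $\Pi_Fx_0$.*

*Proof.* Suppose that $C_n$ is closed and convex and contains $F$. By (1.5) and the choice of exponents,
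$$\max\{\phi(q,u_{n,i}),\phi(q,v_{n,i}),\phi(q,T_iv_{n,i})\}\le\phi(q,x_n)+\varepsilon_n\qquad(q\in F). \tag{2.3}$$
So these three points are bounded uniformly in $i$. As before, $C_{n+1}$ is closed and convex and contains $F$. Hence $x_n\to\bar x=\Pi_Dx_0$, where $D=\bigcap_nC_n$.

Since $\bar x\in C_{n+1}$,
$$\max\{\phi(\bar x,u_{n,i}),\phi(\bar x,T_iv_{n,i})\}\le\eta_n+2\phi(\bar x,x_n)+2\varepsilon_n .$$
Thus $u_{n,i}\to\bar x$ and $T_iv_{n,i}\to\bar x$ uniformly in $i$. With $p=\Pi_Fx_0$, inequality (1.5) and Lemma 1.4 give
$$\phi(u_{n,i},v_{n,i})\le\phi(p,x_n)+\varepsilon_n-\phi(p,u_{n,i})\to0 \tag{2.4}$$
uniformly in $i$. By (2.3), the points $v_{n,i}$ are bounded in both indices. Consequently,
$$\phi(\bar x,v_{n,i})=\phi(u_{n,i},v_{n,i})+\|\bar x\|^2-\|u_{n,i}\|^2-2\langle\bar x-u_{n,i},Jv_{n,i}\rangle\to0 \tag{2.5}$$
uniformly in $i$. Hence $v_{n,i}\to\bar x$, and closedness gives $T_i\bar x=\bar x$.

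The cut has the form required by Lemma 1.7, with
$$f_n=\sup_i\max\{e_{n,i},g_{n,i}\}+\sum_iw_{n,i}\big(\phi(\cdot,v_{n,i})-\phi(\cdot,x_n)-\varepsilon_n\big).$$
Conditions (a) and (b) follow from (2.3), the uniform limits above and Lemma 1.4. Therefore $\bar x\in F$, and $\bar x=\Pi_Fx_0$. □

For a single index, the original iteration needs no modification, not even a slack.

**Theorem 2.3.** *Let $E$ and $C$ be as in Theorem 2.1, and let $G$ satisfy (R-1)–(R-4). Let $T:C\to C$ be closed, uniformly asymptotically regular and asymptotically quasi-ϕ-nonexpansive in the intermediate sense. Suppose that $F=Fix(T)\cap Sol(G)\ne\emptyset$ and $\inf_nr_n>0$. Then iteration (1.4) for the single pair $(T,G)$ converges strongly to $\Pi_Fx_0$.*

*Proof.* Put $p=\Pi_Fx_0$, $\xi_n=\xi_n(T)$, $v_n=T^nx_n$ and
$$h_n=\phi(\cdot,u_n)-\phi(\cdot,x_n)-\xi_n .$$
There are at most finitely many $n$ with $\xi_n=+\infty$, and for these $C_{n+1}=C_n$. By (1.5) and induction, $C_n$ is closed and convex, $F\subset C_n$, and
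$$h_n(p)\le-\phi(u_n,v_n). \tag{2.6}$$

Lemma 1.5 gives $x_n\to\bar x=\Pi_Dx_0$, where $D=\bigcap_nC_n$. From $h_n(\bar x)\le0$ we obtain $u_n\to\bar x$. Formulas (2.4) and (2.5), with $\xi_n$ in place of $\varepsilon_n$, give $v_n\to\bar x$. Asymptotic regularity then gives $Tv_n\to\bar x$, so $T\bar x=\bar x$. It remains to prove that $\bar x\in Sol(G)$.

We claim that
$$Sol(G,C_{n+1})\subset Sol(G,C_n)\qquad\text{for every }n. \tag{2.7}$$
We may assume that $C_{n+1}\ne C_n$. There is then a point $q\in Sol(G,C_n)$ with $h_n(q)<0$. If $u_n\ne v_n$, take $q=p$ and use (2.6). If $u_n=v_n$, the subproblem shows that $q=u_n$ belongs to $Sol(G,C_n)$, and $h_n(q)=-\phi(u_n,x_n)-\xi_n$. This number is negative, since otherwise $h_n\equiv0$ and $C_{n+1}=C_n$.

Let $x\in Sol(G,C_{n+1})$ and $y\in C_n$. For small $t>0$, the point $q+t(y-q)$ lies in $C_{n+1}$. Since $G(x,q)\le-G(q,x)\le0$,
$$0\le G(x,q+t(y-q))\le(1-t)G(x,q)+tG(x,y)\le tG(x,y).$$
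This proves (2.7). In particular, $Sol(G,C_n)\subset Sol(G)$ for all $n$.

If $u_n=v_n$ for infinitely many $n$, these points lie in the closed set $Sol(G)$, and so does $\bar x$.

Otherwise, there is $N$ such that $\xi_n<\infty$ and $h_n(p)<0$ for all $n\ge N$. Apply Lemma 1.7 to the iteration from step $N$ onward, with $C_N$ in place of $C$, weight $1$, slack $0$ and
$$f_n=\phi(\cdot,v_n)-\phi(\cdot,x_n)-\xi_n .$$
Rule (S-2) holds in the form allowed by the last sentence of that lemma. Thus $\bar x\in Sol(G,C_N)\subset Sol(G)$. □

With two indices the situation changes. The next example disproves [19, Theorem 2.1] as stated. It also shows that slack alone cannot repair uncoupled cuts when the resolvent parameters are bounded.

**Example 2.4.** Let $\{r_n\}$ be any bounded positive sequence and $\{\eta_n\}$ any nonnegative sequence. Choose $\lambda>0$ with $\lambda r_n\le1$ for all $n$. In Euclidean $\mathbb R^2$, take
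$$C=\{(a,b):b\le1\},\qquad x_0=(2,1),\qquad\Lambda=\{1,2\},$$
$$T_1(a,b)=(a,0),\quad G_1=0,\qquad T_2=I,\quad G_2(x,y)=\langle Ax,y-x\rangle,$$
where $A(a,b)=\lambda(b,-a)$. Both mappings are nonexpansive and idempotent, so $\xi_n(T_i)=0$ and both are uniformly asymptotically regular. Both bifunctions satisfy (R-1)–(R-4), and $F=\{(0,0)\}$.

Run (2.1) with $K_n=C_n$, $r_{n,i}=r_n$ and all weights zero. We show inductively that
$$C_n=\{(a,b):a\le\alpha_n,\ b\le b_n\},\qquad x_n=(a_n,b_n),$$
where $\alpha_n\le+\infty$, $a_n=\min\{2,\alpha_n\}$, $0<b_n\le1$ and $a_n-b_n\ge1$. This holds for $n=1$.

Assume it for $n$. Put $s=\lambda r_nb_n\in(0,b_n]$ and $u=(a_n-s,b_n)\in C_n$. Then
$$r_nAu+u-x_n=\big(0,-\lambda r_n(a_n-s)\big).$$
The second coordinate is negative, so this vector has nonnegative inner product with $y-u$ for every $y\in C_n$. Hence $u_{n,2}=u$. Also $u_{n,1}=x_n$ and $T_1^kx_n=(a_n,0)$.

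Let $\psi(\tau)=\tau/2-\eta_n/(2\tau)$ for $\tau>0$. The two nontrivial cuts are
$$b\le b_n-\psi(b_n),\qquad a\le a_n-\psi(s).$$
Therefore
$$b_{n+1}=b_n-\max\{0,\psi(b_n)\}\ge b_n/2,\qquad a_{n+1}=a_n-\max\{0,\psi(s)\}.$$
Since $\psi$ is increasing and $s\le b_n$, we get $a_{n+1}-b_{n+1}\ge a_n-b_n\ge1$. This completes the induction. In particular, $\|x_n\|\ge1$ for all $n$.

In (1.4), the two subproblem solutions are $(a_n,0)$ and $u$. That iteration therefore produces the same cuts with $\eta_n=0$. For $\lambda=r_n=1$, it gives
$$x_n=(1+2^{1-n},\,2^{1-n})\to(1,0)\notin F .$$

Together with Theorem 2.1, the example determines exactly when uncoupled local cuts can be repaired by a slack.

**Corollary 2.5.** *Let $\inf_nr_n>0$, and consider (2.1) with $K_n=C_n$, $r_{n,i}=r_n$ and all weights zero. The following are equivalent:*

1. *There is a nonnegative null sequence $\{\eta_n\}$ for which $x_n\to\Pi_Fx_0$ for all spaces, families and starting points in Theorem 2.1.*
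2. *The sequence $\{r_n\}$ is unbounded.*

*Proof.* Example 2.4 shows that 1 implies 2. If 2 holds, put $\eta_n=1/\max_{m\le n}r_m$. This sequence decreases to zero, and $r_n\eta_n=1$ infinitely often. Hence (S-3) holds. □

If the subproblems are posed on all of $C$, rule (S-4) allows zero weights and zero slacks. This gives the following result, which covers the data of [19] also when its subproblems are read as being posed on $C$.

**Corollary 2.6.** *Let $E$, $C$, $G_i$, $T_i$ and $F$ be as in Theorem 2.1, and let $\inf_nr_{n,i}>0$ for each $i$. For $x_0\in E$, define*
$$\begin{cases}
C_1=C,\quad x_n=\Pi_{C_n}x_0,\quad u_{n,i}=S^{G_i,C}_{r_{n,i}}x_n,\\[2pt]
C_{n+1}=\big\{z\in C_n:\ \max\{\phi(z,u_{n,i}),\ \limsup_k\phi(z,T_i^kx_n)\}\le\phi(z,x_n)\ \ \forall i\in\Lambda\big\}.
\end{cases}$$
*Then $\{x_n\}$ converges strongly to $\Pi_Fx_0$.*

In a Hilbert space, $\phi(x,y)=\|x-y\|^2$ and $\Pi_K$ is the metric projection $P_K$. Every mapping of asymptotically nonexpansive type in the sense of Kirk [13] that has a fixed point satisfies (1.3). Taking $G_i=0$ in Corollary 2.6 gives a result that includes arbitrary families of closed mappings of that class with a common fixed point.

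**Corollary 2.7.** *Let $C$ be a closed convex subset of a real Hilbert space $H$. Let $T_i:C\to C$, $i\in\Lambda$, be closed mappings such that $F=\bigcap_iFix(T_i)\neq\emptyset$ and*
$$\limsup_k\|T_i^kx-p\|\le\|x-p\|\qquad(x\in C,\ p\in Fix(T_i)).$$
*For $x_0\in H$, define $C_1=C$, $x_n=P_{C_n}x_0$ and*
$$C_{n+1}=\{z\in C_n:\ \limsup_k\|z-T_i^kx_n\|\le\|z-x_n\|\ \ \forall i\in\Lambda\}.$$
*Then $\{x_n\}$ converges strongly to $P_Fx_0$.*
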